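\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Persistence of Metastable Retrieval in the Effective Hopfield Model with High-Temperature Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the effective Hopfield model with high-temperature unlearning, $J'=J-\epsilon(I-\gamma J)^{-1}$, storing $\alpha N$ random binary patterns. A replica-symmetric analysis by Takeuchi, Takahashi, and Kabashima (arXiv:2602.08428) reported that its metastable retrieval phase vanishes above a finite temperature. We prove that no choice of $\epsilon$ and $\gamma$ removes this phase from the boundary of the stable one. At every positive temperature, and every positive load at which $I-\gamma J$ is uniformly positive definite, each sufficiently small overlap $m>0$ with the target pattern has Gibbs probability at most $\exp[-N\alpha m^2/(10(1+\sqrt\alpha)^2)]$. Consequently, in every subsequential thermodynamic limit, the overlap jumps at the retrieval transition, and a strip of metastable retrieval borders the stable phase throughout this parameter range. The proof does not assume replica symmetry. We also locate the strip in the small-load scaling limit at fixed $\epsilon$ and $\gamma$. There, $\epsilon=(1-\gamma)^2/\gamma$ is optimal for both of its boundaries, and the gain in capacity over Hebb's rule at equal rescaled temperature is a factor of about $1.91$.
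\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The Hopfield model stores $P=\alpha N$ patterns in the couplings of $N$ binary neurons~\cite{hopfield}. In the theory of Amit, Gutfreund, and Sompolinsky~\cite{ags}, its retrieval phase has two parts. In the stable part, the states correlated with a pattern minimize the free energy. In the metastable part they do not, but a free-energy barrier still protects them. The end of the metastable part defines the memory capacity.

Unlearning improves retrieval by subtracting from the couplings the correlations that the network generates on its own~\cite{hfp}. Some later variants lead toward the pseudo-inverse rule~\cite{fab}. In Nokura's variant, the correlations are measured once, in the high-temperature phase~\cite{nokura}. Takeuchi, Takahashi, and Kabashima~\cite{ttk} approximated them by a resolvent and solved the resulting $J'$ model under the replica-symmetric (RS) ansatz. Besides a larger capacity, they found that the metastable part of the retrieval phase is absent above a finite temperature. They described this as a feature that distinguishes unlearning from Hebbian learning, suggested that it reflects the removal of metastable states, and left its mechanism open. This raises the question of how far the removal can be pushed.

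The rigorous results closest to this question concern Hebb's rule. Newman~\cite{newman} proved the existence of energy barriers at small load. Bovier and Gayrard~\cite{bg} and Talagrand~\cite{talagrand} treated positive temperatures, again at sufficiently small load. More recently, the thermodynamic limit was established~\cite{bd}, and variational formulas for the free energy were obtained for Gaussian~\cite{ccm} and binary~\cite{ali} patterns. For the $J'$ model at extensive load we know only of the signal-to-noise and RS calculations of Refs.~\cite{nokura,ttk}.

Our aim is a lower bound on the barrier that holds wherever the $J'$ model is uniformly well defined, whether or not replica symmetry is broken. Theorem~\ref{thm:barrier} gives such a bound at all positive loads and temperatures in this range. Theorem~\ref{thm:strip} deduces that one cannot leave the stable phase without crossing a metastable one. Thus the disappearance reported in Ref.~\cite{ttk} is not a property of the Gibbs measure. Theorem~\ref{thm:small} shows how far unlearning can move the two boundaries at small load.

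The main idea is to compare the target with a \emph{hidden pattern}, the normalized sum of the other patterns. A sign symmetry forces every overlap with the hidden pattern to cost free energy. We show that the hidden pattern enters the couplings almost exactly as an independently stored pattern would, so that at small overlap the network cannot distinguish it from the target.

Section~\ref{sec:model} defines the model and its phases. Section~\ref{sec:analysis} proves the barrier bound. Section~\ref{sec:results} derives the consequences for the phase diagram and the capacity, and Sec.~\ref{sec:conclusion} discusses what remains open. The longer estimates are in the appendices.

\section{Model Setup}
\label{sec:model}
We first rewrite the interaction in a convenient form and then define stable and metastable retrieval.

\subsection{$J'$ model}
Let $\Xi$ be the $N\times P$ matrix whose columns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$, with $P=\lfloor\alpha N\rfloor$. Put
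\begin{align}
W=\Xi\Xi^\T/N,\qquad J=W-(P/N)I,\qquad J'=J-\epsilon(I-\gamma J)^{-1}.
\end{align}
The parameters $\epsilon\ge0$ and $0<\gamma<1$ are fixed throughout. Brackets $\langle\cdot\rangle$ denote the average over $S\in\{\pm1\}^N$ with weight $\exp(\beta S^\T J'S/2)$, where $\beta=1/T$. The overlaps are $m_\mu=\xi^\mu\cdot S/N$, and $\xi=\xi^1$ is the target.

The norm $\|W\|$ converges to $\lambda_+=(1+\sqrt\alpha)^2$~\cite{baiyin}. Hence $I-\gamma J$ is uniformly positive definite in the domain
\begin{align}
\mathcal D=\{(\alpha,\beta):\ \alpha>0,\ \beta>0,\ \gamma(1+2\sqrt\alpha)<1\}.
\end{align}
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$, all other parameters being fixed.'' Terms $o(N)$ are understood in probability. Constants $C,c>0$ may change from line to line and are uniform on compact subsets of $\mathcal D$.

Up to a multiple of the identity, $J'=f(W)$, where
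\begin{align}
f(x)=x-\frac{b}{z-x},\qquad b=\frac\epsilon\gamma,\qquad z=\frac1\gamma+\frac PN .
\end{align}
Set $\lambda=\min\{1.1\lambda_+,(\lambda_++1/\gamma+\alpha)/2\}$, so that $\lambda_+<\lambda<z-c$ for large $N$. We call a symmetric matrix \emph{regular} if its spectrum lies in $[0,\lambda]$. By the resolvent identity, $\|f(V)-f(V')\|\le C\|V-V'\|$ for regular $V,V'$. For a set $\mathcal A$ of configurations, define
\begin{align}
Z(V;\mathcal A)=\sum_{S\in\mathcal A}\exp\Big(\frac\beta2S^\T f(V)S\Big),
\end{align}
and write $Z(V)$ for the unrestricted sum.

\subsection{Stable and metastable retrieval}
The phases are defined through the free energy at constrained overlap. The following lemma is proved in Appendix~\ref{app:self}.

\begin{lemma}
\label{lem:limit}
Every sequence of sizes $N\to\infty$ has a subsequence with the following property. For all $(\alpha,\beta)\in\mathcal D$ and all intervals $\mathcal I=[m,m']\subset[-1,1]$ with rational $m<m'$, the limit
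\begin{align}
r(\mathcal I)=\lim\frac1N\log\langle\ind\{m_1\in\mathcal I\}\rangle
=\lim\max_{\mu}\frac1N\log\langle\ind\{m_\mu\in\mathcal I\}\rangle
\label{eq:rate}
\end{align}
exists in probability and is deterministic. It is Lipschitz in $(\alpha,\beta)$ on compact subsets of $\mathcal D$, uniformly in $\mathcal I$.
\end{lemma}

We fix any such subsequence; all statements about phases hold for every choice. Retrieval is \emph{stable} if $r([m,1])=0$ for some $m>0$, and $\mathcal E\subset\mathcal D$ denotes the set where this holds. There is a \emph{metastable retrieval state} if, for some $0<m<m'<1$,
\begin{align}
r([m,m'])<r([m',1])<0 .
\label{eq:meta}
\end{align}
The second inequality says that the state is not in equilibrium, and the first that it lies behind an extensive barrier.

Such a state has an exponentially long lifetime. Start any single-spin-flip dynamics that preserves the Gibbs measure from that measure conditioned on $m_1\ge m'$. At each step its law is at most the Gibbs measure divided by $\langle\ind\{m_1\ge m'\}\rangle$. To reach $m_1<m$ it must visit $[m,m']$, so w.h.p.\ the probability of doing so within $n$ steps is at most $ne^{-\delta N}$ for some $\delta>0$.

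\section{Cavity analysis}
\label{sec:analysis}
In this section we prove the lower bound on the barrier. We first compute the effect of adding one pattern, then construct the hidden pattern, and finally exchange it with the target.

\begin{theorem}
\label{thm:barrier}
For every compact $\mathcal K\subset\mathcal D$ there is $m_0>0$ such that, for all $(\alpha,\beta)\in\mathcal K$ and each fixed $0<m\le m_0$, w.h.p.
\begin{align}
\langle\ind\{m\le m_1\le2m\}\rangle\le\exp\Big(-\frac{\alpha m^2}{10(1+\sqrt\alpha)^2}\,N\Big).
\label{eq:barrier}
\end{align}
\end{theorem}

No subsequence is needed here. The coefficient in the exponent does not depend on $\beta$, $\epsilon$, or $\gamma$, although $m_0$ does.

\subsection{Adding one pattern}
For $\zeta\in\mathbb R^N$ write $V[\zeta]=V+\zeta\zeta^\T/N$. Suppose that $V$ and $V[\zeta]$ are regular and $|\zeta|^2\le2N$. Define
\begin{align}
R=(z-V)^{-1},\qquad t=RS,\qquad m_\zeta=\frac{\zeta\cdot S}N,\qquad u_\zeta=\frac{\zeta\cdot t}N .
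\end{align}
The Sherman--Morrison formula gives
\begin{align}
S^\T f(V[\zeta])S=S^\T f(V)S+N(m_\zeta^2-c_\zeta u_\zeta^2),\qquad
c_\zeta=\frac{b}{1-\zeta^\T R\zeta/N}.
\label{eq:rankone}
\end{align}
Since $(1-\zeta^\T R\zeta/N)^{-1}=1+\zeta^\T(z-V[\zeta])^{-1}\zeta/N$, we have $b\le c_\zeta\le Cb$. Unlearning thus introduces a second overlap $u_\zeta$, and this overlap is always penalized.

Suppose in addition that $\zeta$ is independent of $V$ and has independent centered entries of variance one. Then $\E_\zeta Nu_\zeta^2=|t|^2/N\le C$ for each $S$. Jensen's inequality in the Gibbs measure of $V$, followed by Markov's inequality, yields
\begin{align}
Z(V)\le e^{o(N)}Z(V[\zeta]).
\label{eq:jensen}
\end{align}

\subsection{The hidden pattern}
Let $K$ be the even number in $\{P-1,P-2\}$, and put
\begin{align}
\eta=\frac1{\sqrt K}\sum_{\mu=2}^{K+1}\xi^\mu,\qquad W_-=W-\frac{\xi\xi^\T}N .
\end{align}
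The next lemma is a discrete counterpart of the rotational symmetry that prevents retrieval of Gaussian patterns (see Ref.~\cite{ccm}).

\begin{lemma}
\label{lem:sign}
If $\pi$ is a probability measure on $\{\pm1\}^N$ determined by $(W_-,\xi)$, then for $x>0$
\begin{align}
\E\big[\ind\{\|W_-\|\le\lambda\}\,\pi(|m_\eta|\ge x)\big]\le2e^{-Kx^2/(2\lambda)} .
\end{align}
\end{lemma}

\begin{proof}
Multiply $\xi^2,\dots,\xi^{K+1}$ by independent random signs. This preserves the law of the patterns and leaves $W_-$, $\xi$, and $\pi$ unchanged. It turns $m_\eta$ into $K^{-1/2}\sum_\mu\pm m_\mu$. Since $\sum_{\mu\ge2}m_\mu^2=S^\T W_-S/N\le\lambda$, Hoeffding's inequality gives the bound for each $S$. Integrate over $\pi$.
\end{proof}

For Gaussian patterns, $\eta$ would be independent of $W_--\eta\eta^\T/N$. This fails for binary patterns, but it can be restored by a perturbation of vanishing norm.

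\begin{lemma}
\label{lem:hidden}
The patterns can be coupled with an $N\times(P-1)$ sign matrix $B$ such that:
(i) $B$, $\eta$, and $\xi$ are independent;
(ii) the rows $B_i$ are independent and $\E e^{B_i\cdot h}\le e^{|h|^2}$ for all $h$;
(iii) $V=BB^\T/N$ satisfies $\|W_--V[\eta]\|\to0$ in probability.
\end{lemma}

\begin{proof}
If $K=P-2$, we append $\xi^P$ to $B$ unchanged, so it suffices to treat the $K$ columns that form $\eta$. Construct the rows independently. Let $B_i$ be uniform among the vectors in $\{\pm1\}^K$ with sum zero. Independently, let $\sigma_i$ be a sum of $K$ fair signs. Obtain $Y_i$ from $B_i$ by flipping $|\sigma_i|/2$ uniformly chosen entries of sign opposite to $\sigma_i$. The law of $Y_i$ is permutation invariant and its sum is $\sigma_i$, so $Y_i$ is uniform on $\{\pm1\}^K$. Take $Y=(\xi^2,\dots,\xi^{K+1})$. Then $\eta_i=\sigma_i/\sqrt K$, which proves (i).

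One can generate $B_i$ by choosing a uniform perfect matching of the coordinates and giving each pair opposite random signs. Given the matching, the expectation in (ii) is $\prod_{\{\mu,\nu\}}\cosh(h_\mu-h_\nu)\le e^{|h|^2}$.

For (iii), let $v=K^{-1/2}(1,\dots,1)^\T$ and write $Y=B+\eta v^\T+D$. The row $D_i$ is the projection of $Y_i-B_i$ onto $v^\perp$, so $|D_i|^2\le2|\sigma_i|$. W.h.p.\ all $|\sigma_i|\le N^{2/3}$. Put $X_i=D_iD_i^\T\ind\{|\sigma_i|\le N^{2/3}\}$. By permutation invariance, $\E X_i$ is a multiple of the projection onto $v^\perp$, of norm at most $2\sqrt K/(K-1)$.

The matrix Chernoff inequality~\cite{tropp} states that independent positive semidefinite $K\times K$ matrices of norm at most $L$ satisfy $\E\|\sum X_i\|\le(e-1)\|\sum\E X_i\|+L\log K$. With $L=2N^{2/3}$ it gives $\|D\|=o(\sqrt N)$. Since $Bv=0$, we have $(Y-D)(Y-D)^\T=BB^\T+\eta\eta^\T$. Together with $\|Y\|=O(\sqrt N)$, this proves (iii).
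\end{proof}

For the rest of this section $V=BB^\T/N$, and $p$ denotes the Gibbs measure of $V$. Since $\|V[\xi][\eta]-W\|\to0$, the matrices $V$, $V[\xi]$, $V[\eta]$, $V[\xi][\eta]$, $W_-$, and $W$ are all regular w.h.p. Also $|\eta|^2\le2N$ w.h.p.

\subsection{Exchanging the two patterns}
The entries of $\xi$ and $\eta$ have the same mean and variance, which suggests Lindeberg's replacement method, as used for spin glasses in Refs.~\cite{chatterjee,ch}. The obstacle is that $t=RS$ can have very large entries. The next lemma, proved in Appendix~\ref{app:deloc}, shows that the unlearning term itself suppresses them.

\begin{lemma}
\label{lem:deloc}
Let $\epsilon>0$. For each $\delta>0$ there are $L\ge1$ and $c_\delta>0$, uniform on $\mathcal K$, such that w.h.p.
\begin{align}
p\Big(\sum_it_i^2\ind\{|t_i|>L\}>\delta N\Big)\le e^{-c_\delta N}.
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:swap}
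For each $\delta'>0$ there is $m_0>0$, uniform on $\mathcal K$, such that for each fixed $0<m\le m_0$, w.h.p.
\begin{align}
Z(V[\xi];\,m\le m_\xi\le2m)\le e^{\delta'Nm^2}\Big[Z(V[\eta];\,m_\eta\ge m/2)+e^{-Nm^2}Z(V)\Big].
\label{eq:swap}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta$ stand for $\xi$ or $\eta$. Its entries are independent, have variance one and fourth moment at most three, and satisfy $\E e^{x\zeta_i}\le e^{x^2/2}$. By Chebyshev's inequality, $\zeta^\T R\zeta/N=\tr R/N+o(1)$. Hence $c_\zeta=c_V+o(1)$, where $c_V=b/(1-\tr R/N)$ lies in $[b,Cb]$ w.h.p. Since $|u_\zeta|\le C$, Eq.~\eqref{eq:rankone} becomes
\begin{align}
\frac{Z(V[\zeta];\mathcal A)}{Z(V)}=e^{o(N)}\,p\Big[\ind_{\mathcal A}\,e^{Nm^2Q_0(m_\zeta/m,\,u_\zeta/m)}\Big],\qquad
Q_0(x,y)=\frac\beta2(x^2-c_Vy^2).
\label{eq:Q0}
\end{align}
We now condition on a matrix $B$ for which $V$ is regular, $c_V\in[b,Cb]$, and the conclusion of Lemma~\ref{lem:deloc} holds.

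\emph{Smoothing.} Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[1,2]$ and supported in $[1/2,3]$. Choose a smooth nondecreasing $\omega$ with $\omega(x)\ge\max(x,0)$, with equality for $|x|\ge1$. Put
\begin{align}
Q(x,y)=-2+\chi(x)\,\omega\big(Q_0(x,y)+2\big).
\end{align}
This function has three properties.
\begin{enumerate}
\item[(a)] $Q\ge Q_0$ when $1\le x\le2$.
\item[(b)] At every point, either $Q\le-1$, or both $x\ge1/2$ and $Q\le Q_0$.
\item[(c)] $Q$ and its first three derivatives are bounded by $C$, independently of $m$ and $\delta$.
\end{enumerate}
For (c), note that $Q+2$ has compact support if $\epsilon>0$ and does not depend on $y$ if $\epsilon=0$. Define
\begin{align}
\Lambda(\zeta)=\log p\Big[e^{Nm^2Q(m_\zeta/m,\,u_\zeta/m)}\Big].
\end{align}
By (a), (b), and Eq.~\eqref{eq:Q0}, it suffices to show that $\Lambda(\xi)\le\Lambda(\eta)+\delta'Nm^2/2$ w.h.p.

\emph{Truncation.} Define $\bar u_\zeta$ and $\bar\Lambda$ by replacing $t_i$ with $t_i\ind\{|t_i|\le L\}$. If $\epsilon=0$, take $L=1$; then $\bar\Lambda=\Lambda$. Otherwise let $\mathcal N=\{S:|u_\zeta-\bar u_\zeta|>\delta^{1/4}m\}$. Lemma~\ref{lem:deloc} and the sub-Gaussian tail of $\zeta$ give
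\begin{align}
\E_\zeta\,p(\mathcal N)\le e^{-c_\delta N}+2e^{-Nm^2/(2\sqrt\delta)} .
\end{align}
If $\delta$ and then $m_0$ are small enough, it follows that $p(\mathcal N)\le e^{-(2\|Q\|_\infty+1)Nm^2}$ w.h.p. The set $\mathcal N$ then contributes a fraction at most $e^{-Nm^2}$ to both $e^\Lambda$ and $e^{\bar\Lambda}$. Outside $\mathcal N$ we use the bound on $\partial_yQ$ and obtain
\begin{align}
|\Lambda(\zeta)-\bar\Lambda(\zeta)|\le C\delta^{1/4}Nm^2\qquad\text{w.h.p.}
\end{align}

\emph{Replacement.} For $j=1,2,3$, the $j$th derivative in $\zeta_i$ of the exponent in $\bar\Lambda$ is at most $CL^jNm^2(Nm)^{-j}$ in absolute value. This is at most $C(Lm)^j$ once $Nm^2\ge1$. Hence, on all of $\mathbb R^N$,
\begin{align}
|\partial_i\bar\Lambda|\le CLm,\qquad|\partial_i^3\bar\Lambda|\le CL^3m^3 .
\end{align}
Replace $\xi_i$ by $\eta_i$ one site at a time and expand to third order. The first two orders cancel in expectation, so $|\E\bar\Lambda(\xi)-\E\bar\Lambda(\eta)|\le CL^3m^3N$. By the Efron--Stein inequality, both variances are $O(N)$. Therefore, w.h.p.,
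\begin{align}
\Lambda(\xi)\le\Lambda(\eta)+C(\delta^{1/4}+L^3m)Nm^2 .
\end{align}
Choose first $\delta$, which fixes $L$, and then $m_0$.
\end{proof}

\subsection{Proof of the barrier bound}
\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\mathcal A=\{m\le m_\xi\le2m\}$. All inequalities below hold w.h.p.

Apply Lemma~\ref{lem:sign}, with $x=N^{-1/4}$, to the Gibbs measure of $W$ conditioned on $\mathcal A$. At least half of $Z(W;\mathcal A)$ comes from configurations with $|m_\eta|\le N^{-1/4}$. For these configurations, replace $W$ by $V[\xi][\eta]$ and remove $\eta$ using Eq.~\eqref{eq:rankone}, in which the added term is at most $Nm_\eta^2\le\sqrt N$. This gives
\begin{align}
Z(W;\mathcal A)\le e^{o(N)}Z(V[\xi];\mathcal A).
\label{eq:step1}
\end{align}
Lemma~\ref{lem:hidden}(iii) and Lemma~\ref{lem:sign}, now applied to the Gibbs measure of $W_-$ with $x=m/2$, give
\begin{align}
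Z(V[\eta];\,m_\eta\ge m/2)\le e^{-\alpha Nm^2/(8\lambda)+o(N)}Z(W_-).
\label{eq:step2}
\end{align}
Equation~\eqref{eq:jensen}, for the independent pairs $(V,\eta)$ and $(W_-,\xi)$, gives
\begin{align}
Z(V)\le e^{o(N)}Z(W_-),\qquad Z(W_-)\le e^{o(N)}Z(W).
\label{eq:step3}
\end{align}
Combine Eqs.~\eqref{eq:step1}--\eqref{eq:step3} with Eq.~\eqref{eq:swap}. Since $\alpha/(8\lambda)<1$,
\begin{align}
\frac{Z(W;\mathcal A)}{Z(W)}\le\exp\Big[-\Big(\frac\alpha{8\lambda}-\delta'\Big)Nm^2+o(N)\Big].
\end{align}
As $8\lambda\le8.8\lambda_+$, a sufficiently small $\delta'$ yields Eq.~\eqref{eq:barrier}.
\end{proof}

\section{Performance analysis}
\label{sec:results}
We now apply the bound to the phase diagram and compare the outcome with Ref.~\cite{ttk}.

\subsection{Phase diagram}
\begin{theorem}
\label{thm:strip}
The stable phase $\mathcal E$ is closed in $\mathcal D$ and is contained in $\{T\le1\}$. For every compact $\mathcal K\subset\mathcal D$ there are $m_0,\rho>0$ with the following properties.
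\begin{enumerate}
\item[(i)] On $\mathcal E\cap\mathcal K$ we have $r([2m_0,1])=0$, while $r([m,2m_0])<0$ for all rational $0<m<2m_0$. Thus the equilibrium retrieval overlap cannot vanish continuously.
\item[(ii)] Every point of $\mathcal K\setminus\mathcal E$ within distance $\rho$ of $\mathcal E\cap\mathcal K$ has a metastable retrieval state.
\end{enumerate}
In particular, if retrieval at load $\alpha$ is stable at some temperature, there is a highest such temperature, and a metastable retrieval state exists on an interval immediately above it.
\end{theorem}

\begin{proof}
Take $m_0\le1/4$ rational in Theorem~\ref{thm:barrier}, and let $\Delta=\min_{\mathcal K}\alpha m_0^2/(10\lambda_+)$. The interval $[m,2m_0]$ is covered by finitely many intervals $[2^{-j}m_0,2^{1-j}m_0]$, so $r([m,2m_0])<0$ on $\mathcal K$. A point of $\mathcal K$ therefore belongs to $\mathcal E$ exactly when $r([2m_0,1])=0$. This proves (i). By the continuity in Lemma~\ref{lem:limit}, it also shows that $\mathcal E$ is closed.

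At a point as in (ii), with $\rho$ small, the Lipschitz bound gives
\begin{align}
r([m_0,2m_0])\le-\Delta<-\Delta/2\le r([2m_0,1])<0,
\end{align}
which is Eq.~\eqref{eq:meta}.

Finally, let $\beta<1$. By Eq.~\eqref{eq:rankone}, $Z(W;m_1\ge m)/Z(W_-)$ is at most the average of $e^{\beta Nm_1^2/2}\ind\{m_1\ge m\}$ in the Gibbs measure of $W_-$. Hoeffding's inequality bounds its expectation over $\xi$ by $(N+1)e^{-(1-\beta)Nm^2/2}$. With Eq.~\eqref{eq:step3}, this gives $r([m,1])<0$.
\end{proof}

The phase diagram of Ref.~\cite{ttk} has a range of temperatures in which the retrieval phase consists only of its stable part. Theorem~\ref{thm:strip} shows that the stable phase cannot end in this way anywhere in $\mathcal D$.

\subsection{Small-load expression}
Near the critical temperature the strip can be located explicitly. Following Ref.~\cite{ttk}, we measure temperature in units of $\tilde J$, which we now assume to be positive. Put
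\begin{align}
\tilde J=1-\frac{\epsilon\gamma}{1-\gamma},\qquad
\kappa=\frac1{\tilde J}\Big(1-\frac{\epsilon\gamma}{(1-\gamma)^2}\Big),\qquad
k=\kappa^2,\qquad\beta\tilde J=1+\tau\sqrt\alpha .
\end{align}
For $w>|\kappa|$ and $s\ge0$, define
\begin{align}
a(w)&=\frac14\Big(\tau+w+\frac kw\Big)^2-\frac12\log w-\frac k{4w^2},\\
\Phi(s)&=\frac{s^2}6+\inf_{w>|\kappa|}\Big\{a(w)-\frac{sw}2\Big\},\qquad
\Gamma(s)=\max_{s'\ge0}\Big\{\Phi(s+s')-\frac{ss'}3\Big\},\label{eq:Phi}\\
\theta(w)&=\frac w2+\frac{1+k/2}w+\frac{3k^2}{2w(w^2-k)},\qquad
\tau_M=\min_{w>|\kappa|}\theta(w).
\end{align}

\begin{theorem}
\label{thm:small}
Fix $\epsilon,\gamma$ with $\tilde J>0$, a real $\tau$, and $0\le s_1<s_2\le\infty$. In probability, as $N\to\infty$ and then $\alpha\to0$,
\begin{align}
\frac1P\log\big\langle\ind\{s_1\le m_1^2/\sqrt\alpha\le s_2\}\big\rangle\longrightarrow\max_{s_1\le s\le s_2}\Gamma(s)-\max_{s\ge0}\Phi(s).
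\label{eq:profile}
\end{align}
There is $\tau_c>\tau_M$, depending only on $k$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\tau<\tau_M$, then $\Gamma$ is strictly decreasing, so there is no barrier on the scale $m_1\sim\alpha^{1/4}$.
\item[(ii)] If $\tau_M<\tau<\tau_c$, there is a metastable retrieval state for all sufficiently small $\alpha>0$.
\item[(iii)] If $\tau>\tau_c$, retrieval is stable for all sufficiently small $\alpha>0$.
\end{enumerate}
Both $\tau_M$ and $\tau_c$ increase strictly with $k$, and $\tau_M=\sqrt2$ at $k=0$.
\end{theorem}

The proof is in Appendix~\ref{app:small}. Part (iii) shows that $\mathcal E$ is not empty when $\tilde J>0$. Part (ii) gives metastable retrieval, at a suitable load, at every $T<\tilde J$ sufficiently close to $\tilde J$. This includes the parameters $\epsilon=0.5$, $\gamma=0.4$ used in Ref.~\cite{ttk}.

\subsection{Memory capacity and optimal parameters}
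Table~\ref{tab:tau} lists numerical values of the two thresholds; no proof depends on them. The first row agrees with the replica values $1.95$ and $2.6$ of Ref.~\cite{ags}.

\begin{table}[h]
\caption{Boundaries of the metastable strip, $T/\tilde J\simeq1-\tau\sqrt\alpha$, at small load.}
\label{tab:tau}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Parameters & $\kappa$ & $\tau_M$ & $\tau_c$ & $\tau_c-\tau_M$\\
\hline
$\epsilon=0$ & $1$ & $1.954$ & $2.596$ & $0.64$\\
$\epsilon=0.5$, $\gamma=0.4$ & $2/3$ & $1.638$ & $2.036$ & $0.40$\\
$\epsilon=(1-\gamma)^2/\gamma$ & $0$ & $1.414$ & $1.647$ & $0.23$\\
\end{tabular}
\end{ruledtabular}
\end{table}

In this scaling limit the capacity is $(1-T/\tilde J)^2/\tau_M^2$. No fixed $(\epsilon,\gamma)$ raises the coefficient above $1/2$, which is about $1.91$ times the Hebbian value. For the load at which retrieval is stable, the largest gain is about $2.48$. Both optima are attained exactly on the curve
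\begin{align}
\epsilon=\frac1\gamma-2+\gamma .
\end{align}
On this curve the leading noise term of Nokura's analysis vanishes~\cite{nokura}. For small $\gamma$ and $\alpha$ it agrees with the relation $\epsilon\simeq1/\gamma-2-\alpha$ quoted in Ref.~\cite{ttk}.

\section{Conclusion}
\label{sec:conclusion}
We proved that, wherever the effective $J'$ model is uniformly well defined, small overlaps with a stored pattern carry an extensive free-energy cost at positive load and temperature. The cost comes from the presence of the other patterns, and unlearning does not eliminate it. The stable retrieval phase therefore ends discontinuously and is bordered by a metastable one. At small load we also found how far unlearning can shift the two boundaries.

Table~\ref{tab:tau} shows that unlearning can make the strip considerably thinner. This may have contributed to its absence from the numerical phase diagram of Ref.~\cite{ttk}, but we have not examined that computation.

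Several questions remain. We did not make $m_0$ and $\rho$ explicit, and our bounds are not uniform as $T\to0$ or in the $J^2$ limit $\gamma\to0$. We proved a jump of the overlap, but not a nonzero latent heat, nor that the limit~\eqref{eq:rate} is independent of the subsequence. Finally, as in Ref.~\cite{ttk}, we treated the resolvent interaction. Extending the argument to the exact spin correlations would be a natural next step.

\appendix

\section{Self-averaging and continuity}
\label{app:self}
We prove Lemma~\ref{lem:limit}. Let $F_N=N^{-1}\log Z(W;m_1\in\mathcal I)$, which is bounded when $W$ is regular, and let $\bar F_N=\E[F_N\ind\{W\text{ regular}\}]$.

\emph{Concentration.} First replace $f$ by a fixed polynomial $\phi$ of degree $d$, and let $F$ be the logarithm of the resulting restricted partition function. By a gauge transformation we may fix $\xi^1$. Write $C_W$ for a polynomial in $\|W\|$; all its moments are bounded in $N$. Flipping $\xi_i^\mu$, with $\mu\ge2$, adds to $W$ the matrix
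\begin{align}
-\frac{2\xi_i^\mu}{\sqrt N}(e_iv_\mu^\T+v_\mu e_i^\T)+\frac4Ne_ie_i^\T,\qquad v_\mu=\frac{\xi^\mu}{\sqrt N},
\end{align}
where $e_i$ is a coordinate vector. Put $x_i=\sum_{j<d}|e_i^\T W^jS|$ and $y_\mu=\sum_{j<d}|v_\mu^\T W^jS|$. Then $\sum_ix_i^2+\sum_\mu y_\mu^2\le C_WN$. Expand $\phi$ and separate the terms linear in the added matrix from the rest. The change $h_{i\mu}$ of $S^\T\phi(W)S$ satisfies
\begin{align}
|h_{i\mu}|\le C_W\Big(\frac{x_iy_\mu}{\sqrt N}+\frac{x_i^2+y_\mu^2}N\Big),
\qquad\text{so}\qquad\sum_{i,\mu}h_{i\mu}^2\le C_WN
\end{align}
for every $S$. Let $F^{i\mu}$ be the value of $F$ after the flip. Jensen's inequality in the restricted Gibbs measure before the flip gives
\begin{align}
\Sigma:=\sum_{i,\mu}(F-F^{i\mu})_+^2\le C_WN .
\end{align}
For functions of independent signs, $\operatorname{Var}F\le\E\Sigma$ and $\E(F-\E F)_+^4\le C\,\E\Sigma^2$~\cite{bblm}. Thus $(F-\E F)/N\to0$ in probability, and $\Pr(F>\E F+\delta N)=O(N^{-2})$ for each $\delta>0$. The latter bound permits a union bound over the $P$ choices of the target. Approximating $f$ uniformly on $[0,\lambda]$ by polynomials, we conclude that both $F_N$ and its maximum over targets equal $\bar F_N+o(1)$.

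\emph{Continuity.} For regular $W$, the quantity $F_N$ is Lipschitz in $\beta$ and $z$. To compare loads $\alpha<\alpha'$, use the values of $z$ and $\lambda$ belonging to $\alpha'$ and add the patterns one at a time. By Eq.~\eqref{eq:rankone} and Jensen's inequality, adding $\zeta$ changes $NF_N$ by an amount between
\begin{align}
-CN\langle u_\zeta^2\rangle_{\rm before}\qquad\text{and}\qquad CN\langle m_\zeta^2\rangle_{\rm after},
\end{align}
where both averages are restricted to $m_1\in\mathcal I$. Take expectations on the event that the corresponding matrix is regular. The first is at least $-C$, by independence. The second is at most $CN\lambda/(P-1)\le C$, because the non-target patterns are exchangeable and $\sum_\mu m_\mu^2\le\lambda$. Hence
\begin{align}
|\bar F_N(\alpha,\beta)-\bar F_N(\alpha',\beta')|\le C(|\alpha-\alpha'|+|\beta-\beta'|)+o(1).
\end{align}
A diagonal argument over the rational intervals and a countable dense subset of $\mathcal D$ gives the subsequence. Subtracting the limit for $\mathcal I=[-1,1]$ completes the proof.

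\section{Detailed calculation of the truncation bound}
\label{app:deloc}
We prove Lemma~\ref{lem:deloc}. Fix a small $\rho>0$, let $n=\lfloor\rho N\rfloor$, and let $A$ be a set of $n$ sites. A hat denotes deletion of the sites in $A$, except that $\hat R=(z-\hat V)^{-1}$. Put
\begin{align}
h=\hat B^\T\hat R\hat S/N,\qquad d=S_A+B_Ah,
\end{align}
where $B_A$ consists of the rows in $A$. If $\hat V$ is regular, then $|h|^2=\hat S^\T\hat R\hat V\hat R\hat S/N\le C$. For regular $V$, block inversion gives
\begin{align}
t_A=R_{AA}d,\qquad S^\T RS=\hat S^\T\hat R\hat S+d^\T R_{AA}d .
\end{align}
Moreover, $|S^\T VS-\hat S^\T\hat V\hat S|\le3\lambda\sqrt\rho N$. Let $\hat p$ be the probability measure on $\{\pm1\}^N$ with weight $\exp(\beta\hat S^\T f(\hat V)\hat S/2)$. Then
\begin{align}
p(S)\propto\hat p(S)\exp\Big(-\frac{\beta b}2d^\T R_{AA}d+O(\sqrt\rho N)\Big).
\label{eq:tilt}
\end{align}

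Neither $\hat p$ nor $h$ depends on $B_A$. By Lemma~\ref{lem:hidden}(ii), there is $c>0$ such that $\E_{B_A}e^{c|B_Ah|^2}\le2^n$ whenever $\hat V$ is regular. By Jensen's inequality the same bound holds for $\E_{B_A}\exp(c\,\hat p[|B_Ah|^2])$. Markov's inequality and a union bound show that w.h.p., for all $A$,
\begin{align}
c\,\hat p[|B_Ah|^2]\le\log\Big[N2^n\binom Nn\Big]\le C\sqrt\rho N .
\end{align}
Hence $\hat p[|d|^2]\le C\sqrt\rho N$. By Jensen's inequality again, the normalization in Eq.~\eqref{eq:tilt} is at least $e^{-C\sqrt\rho N}$.

On the other hand, $d^\T R_{AA}d=t_A^\T(R_{AA})^{-1}t_A\ge(z-\lambda)|t_A|^2$. Summing over $A$ gives
\begin{align}
p\Big(\max_{|A|=n}|t_A|^2>\delta N\Big)\le\exp\Big[C\sqrt\rho N-\frac{\beta b(z-\lambda)}2\,\delta N\Big].
\end{align}
Choose $\rho$ so that the first term in the exponent is at most half the second in size. Since $|t|^2\le CN$, we can then choose $L$ so that at most $n$ entries of $t$ exceed $L$ in absolute value. This proves the lemma.

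\section{Detailed calculation at small load}
\label{app:small}
We prove Theorem~\ref{thm:small}. As in Ref.~\cite{bg}, we start from a Hubbard--Stratonovich transformation. The Gaussian integrals that follow are those of the spherical spin glass~\cite{ktj}. In this appendix, $o(1)$ refers to the limit $N\to\infty$ followed by $\alpha\to0$, and constants do not depend on $\alpha$.

\subsection{Reduction to a quartic weight}
Write $G=\Xi^\T\Xi/N=I+\sqrt\alpha X$, so that $\|X\|\le2+o(1)$~\cite{baiyin}, and let $\bm m=(m_\mu)$. Since $f(x)-f(0)=xg(x)$ with $g(x)=1-b/[z(z-x)]$, the Gibbs weight is proportional to $\exp(N\bm m^\T M\bm m/2)$, where
\begin{align}
M=\beta g(G)=I+\sqrt\alpha\,[\tau+(\kappa-1)X]+O(\alpha).
\end{align}
Given $S$, let $x\in\mathbb R^P$ be Gaussian with mean $\alpha^{-1/4}M\bm m$ and covariance $M/(N\sqrt\alpha)$. Since $|\bm m|\le C$, we have $\max_\mu|x_\mu-\alpha^{-1/4}m_\mu|\le\alpha^{1/8}$ except with probability $2Pe^{-cP\alpha^{-1/4}}$. This is negligible on the exponential scale $P$, so it suffices to prove Eq.~\eqref{eq:profile} for $x_1^2$.

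Let $\xi_i$ denote the $i$th row of $\Xi$, and put $\ell(y)=y^2/2-\log\cosh y$. Summing over $S$ and using $G-M^{-1}=\sqrt\alpha(\tau+\kappa X)+O(\alpha)$, we find that $x$ has density proportional to
\begin{align}
\exp\Big\{\alpha N\Big[\tfrac12x^\T(\tau+\kappa X)x+O(\sqrt\alpha)|x|^2-\mathcal L(x)\Big]\Big\},\qquad
\mathcal L(x)=\frac1{\alpha N}\sum_i\ell(\alpha^{1/4}\xi_i\cdot x).
\label{eq:HS}
\end{align}
The \emph{weight} of a set is the integral of this function against $d\bar x=(P/2\pi)^{P/2}dx$.

For each fixed $R_0$ we claim that
\begin{align}
\sup_{|x|\le R_0}\Big|\mathcal L(x)-\tfrac14|x|^4+\tfrac16\sum_\mu x_\mu^4\Big|=o(1).
\label{eq:quartic}
\end{align}
The mean of $\mathcal L$ has the stated form, because $\ell(y)=y^4/12+O(y^6)$ and $\E(\xi_i\cdot x)^4=3|x|^4-2\sum_\mu x_\mu^4$. Next, $0\le\ell(y)\le\min(y^4,y^2)$. Hence for $j\ge2$ the $j$th moment of $\alpha^{-1}\ell(\alpha^{1/4}\xi_i\cdot x)$ is at most $\alpha^{-(j-2)/2}\E(\xi_i\cdot x)^{2j+4}\le Cj!\,(C/\sqrt\alpha)^{j-2}$. Bernstein's inequality gives
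\begin{align}
\Pr\big(|\mathcal L(x)-\E\mathcal L(x)|>\alpha^{1/4}\big)\le2e^{-cN\alpha^{3/4}}.
\end{align}
For small $\alpha$ this survives a union bound over an $\alpha$-net of the ball, which has at most $(C/\alpha)^P$ points. Since $|\ell'(y)|\le|y|$, the Lipschitz constant of $\mathcal L$ on the ball is at most $C/\sqrt\alpha$. This proves Eq.~\eqref{eq:quartic}.

The ratio $\ell(y)/y^2$ increases with $|y|$. Thus Eq.~\eqref{eq:quartic} implies $\mathcal L(x)\ge R_0^2|x|^2/13$ for $|x|\ge R_0$. For large $R_0$ this region has weight at most $e^{-PR_0^4/20}$ and can be discarded. Inside the ball, Eq.~\eqref{eq:HS} equals $\exp\{P[H(x)+\frac16\sum_\mu x_\mu^4+o(1)]\}$, where
\begin{align}
H(x)=\tfrac12x^\T(\tau+\kappa X)x-\tfrac14|x|^4 .
\end{align}

\subsection{The overlap profile}
Differentiation gives
\begin{align}
U(w):=2a'(w)=\Big(1-\frac k{w^2}\Big)\Big(\tau+w-\frac{1-k}w\Big).
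\end{align}
On $w>|\kappa|$ the first factor is positive and nondecreasing, and the second is strictly increasing. So there is $w_0>0$, with $w_0\ge|\kappa|$, such that $U<0$ on $(|\kappa|,w_0)$ and $U$ increases from $0$ to $\infty$ on $[w_0,\infty)$. For $s>0$, the infimum in Eq.~\eqref{eq:Phi} is attained at the unique $w>w_0$ with $U(w)=s$. The functions $\Phi$ and $\Gamma$ are continuous, tend to $-\infty$, and have the same maximum.

Fix $w>|\kappa|$, and put $\nu=\nu(w)=w+k/w>2|\kappa|$ and $R_w=(\nu-\kappa X)^{-1}$. Away from the limiting spectrum, the resolvent of $G$ converges entrywise, uniformly in the indices, to the Marchenko--Pastur Stieltjes transform times the identity~\cite{bekyy}. Cauchy's formula extends this to its square. As $\alpha\to0$, the spectral law of $X$ tends to the semicircle law. Therefore, uniformly in the indices,
\begin{align}
(R_w)_{\mu\mu'}=\frac{\delta_{\mu\mu'}}w+o(1),\qquad(R_w^2)_{\mu\mu'}=\frac{\delta_{\mu\mu'}}{w^2-k}+o(1),
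\label{eq:local}
\end{align}
and $P^{-1}\log\det R_w^{-1}=\log w+k/(2w^2)+o(1)$. Let $\mathbb Q_w$ be the centered Gaussian law with covariance $R_w/P$. Completing the square gives
\begin{align}
e^{PH(x)}d\bar x=e^{P[a(w)+o(1)]}\,e^{-P(|x|^2-\tau-\nu)^2/4}\,\mathbb Q_w(dx).
\label{eq:square}
\end{align}

\emph{Upper bound.} Fix $\delta>0$ and an integer $n\ge1+R_0^4/\delta$. For $|x|\le R_0$, let $A$ consist of the index $1$ and the indices of the $n-1$ largest remaining $|x_\mu|$. Then $\sum_{\mu\notin A}x_\mu^4\le\delta$, and there are at most $P^n$ choices of $A$. By Eq.~\eqref{eq:local}, $x_A$ has covariance $(I/w+o(1))/P$ under $\mathbb Q_w$.

Given $y\in\mathbb R^n$, put $s=y_1^2$ and $s'=|y|^2-s$, so that $\sum_jy_j^4\le s^2+s'^2$. Choose $w$ nearly minimizing $a(w)-w|y|^2/2$, and bound the middle factor in Eq.~\eqref{eq:square} by one. For each $A$, the points with $x_A$ in a small neighborhood of $y$ then have weight at most
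\begin{align}
\exp\big\{P[\Phi(s+s')-ss'/3+O(\delta)]\big\}\le\exp\big\{P[\Gamma(s)+O(\delta)]\big\}.
\end{align}
Finitely many such neighborhoods cover $\{|y|\le R_0,\ s_1\le y_1^2\le s_2\}$.

\emph{Lower bound.} Take $s\in(s_1,s_2)$, $s'\ge0$, $A=\{1,2\}$, $y=(\sqrt s,\sqrt{s'})$, and $w$ with $U(w)=s+s'$. The event $|x_A-y|\le\delta$ has $\mathbb Q_w$-probability $\exp\{-P[w|y|^2/2+O(\delta)]\}$. Given $x_A$, Eq.~\eqref{eq:local} shows that the mean of $x$ has squared norm $w^2|x_A|^2/(w^2-k)+o(1)$. Its covariance has trace $1/w+o(1)$ and norm $O(1/P)$. With conditional probability at least $1/2$ we thus have
\begin{align}
|x|^2=\frac1w+\frac{U(w)}{1-k/w^2}+O(\delta)=\tau+\nu+O(\delta).
\end{align}
Take $R_0^2>\tau+\nu+1$ and drop the nonnegative terms $x_\mu^4$ with $\mu>2$. Equation~\eqref{eq:square} gives a weight of at least $\exp\{P[\Phi(s+s')-ss'/3-O(\delta)]\}$. The two bounds prove Eq.~\eqref{eq:profile}.

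\subsection{The two thresholds}
With $s=U(w)$,
\begin{align}
\Phi'(s)=\frac s3-\frac w2=\frac13\Big(1-\frac k{w^2}\Big)\big(\tau-\theta(w)\big).
\end{align}
The expansion
\begin{align}
\theta(w)=\frac w2+\frac{1+k/2}w+\frac32\sum_{j\ge2}\frac{k^j}{w^{2j-1}}
\label{eq:series}
\end{align}
shows that $\theta$ is strictly convex in $w$ and strictly increasing in $k$. It diverges at both ends of its domain. So $\tau_M$ increases strictly with $k$, starting from $\sqrt2$. If $\tau<\tau_M$, then $\Phi$ is strictly decreasing and $\Gamma=\Phi$. This proves (i).

Let $\tau>\tau_M$. The equation $\theta(w)=\tau$ has two roots $w_-<w_*$, at which $U(w)=3w/2>0$. Hence $\Phi$ decreases on $[0,s_-]$, increases on $[s_-,s_*]$, and decreases afterward, where $s_-=3w_-/2$ and $s_*=3w_*/2$. The difference $\mathcal G=\Phi(s_*)-\Phi(0)$ is negative for $\tau$ near $\tau_M$. Its derivative $\partial_\tau\mathcal G=[\nu(w_*)-\nu(w_0)]/2$ is positive and diverges as $\tau\to\infty$. We define $\tau_c$ as the unique zero of $\mathcal G$.

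For (ii), choose $s_-<s_1<s_2<s_*$. The definition of $\Gamma$ gives
\begin{align}
\max_{[s_1,s_2]}\Gamma<\Phi(s_*)=\max_{[s_2,\infty)}\Gamma<\Phi(0).
\end{align}
Equation~\eqref{eq:profile} and the symmetry $S\to-S$ now give Eq.~\eqref{eq:meta} for small $\alpha$. The strict inequalities allow us to move the endpoints to rational overlaps.

For (iii), Eq.~\eqref{eq:square} bounds the weight of $\{\max_\mu x_\mu^2\le\delta,\ |x|\le R_0\}$ by $\exp\{P[\Phi(0)+\delta R_0^2/6+o(1)]\}$. For small $\delta$ this is a negligible part of the total, since $\Phi(s_*)>\Phi(0)$. Hence, w.h.p., the event $\max_\mu|m_\mu|\ge c\alpha^{1/4}$ has Gibbs probability at least $1/2$. The second equality in Eq.~\eqref{eq:rate} shows that retrieval is stable.

It remains to show that $\partial_k\mathcal G<0$, which makes $\tau_c$ strictly increasing. Since $a'(w_0)=0$, the envelope theorem gives $4\partial_k\mathcal G=e(w_*)-e(w_0)$, where $e(w)=2(\tau+\nu(w))/w-w^{-2}$.

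Put $y=k/w_*^2$. Then $e(w_*)=w_*^{-2}+3/(1-y)$. By Eq.~\eqref{eq:series}, the inequality $\theta'(w_*)\ge0$ reads
\begin{align}
2w_*^{-2}+y+3\sum_{j\ge2}(2j-1)y^j\le1 .
\end{align}
It implies $y<1/4$, $y\le k/2$, and $e(w_*)\le\frac72+\frac52y-\frac32y^2-\frac92y^3$. Thus $e(w_*)<4$ and $e(w_*)\le\frac72+\frac54k$.

If $w_0>|\kappa|$, then $(1-k)/w_0-w_0=\tau\ge\sqrt2$. This forces $k<1$ and
\begin{align}
e(w_0)=w_0^{-2}\ge\frac{2+\sqrt3}{1-k}>\frac72+\frac54k .
\end{align}
If $w_0=|\kappa|$, then $\tau|\kappa|\ge\max(1-2k,\sqrt{2k})\ge1/2$, and so $e(w_0)=4+(2\tau|\kappa|-1)/k\ge4$. In both cases $e(w_*)<e(w_0)$, which completes the proof.

\end{document}
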